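# MINIMAX DEGRADATION FROM META-MODEL ERROR IN LEARNABLE TASKS, WITH AND WITHOUT RESETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based meta-reinforcement learning optimizes a policy in a learned, history-conditioned meta-model. If the meta-model has one-step total variation error $\epsilon$ under every policy and the effective horizon is $H$, planning in it can lose order $\epsilon H^2$ against the Bayes-optimal policy. We determine how much of this loss is avoidable when the hidden task is static and a known learner adapts to it, from any hidden state, with regret $Cn^\alpha$ in $n$ steps. Let $R=CH^\alpha\le H$. If a short reset is available, the minimax loss is $\Theta(R\min\{1,\epsilon H\})$. Without a reset, it is $\min\{R,\ R(\epsilon H)^{1/(1+\alpha)},\ \epsilon H^2\}$ up to a factor $O(\log H)$. For square-root regret, the two new rates are $\epsilon H^{3/2}$ and $\epsilon^{2/3}H^{7/6}$. The lower bounds hold for every method, even one with any prescribed finite number of real trajectories. The upper bounds hold for arbitrary meta-models and use exact planning.

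## 1 INTRODUCTION

In meta-reinforcement learning (meta-RL), an agent faces a hidden task and adapts to it using the history of its interaction. A model-based agent learns a **meta-model**, which predicts the next observation from that history. It then optimizes a history-dependent **meta-policy** on the predictions.

Hiraoka et al. (2020) related meta-model error to real performance by treating histories as the states of a Markov decision process (MDP). Let $\epsilon_m$ be the model error, $\epsilon_\pi$ the policy shift, and $H=1/(1-\gamma)$. Their return discrepancy is $O((\epsilon_m+\epsilon_\pi)H^2)$ for full rollouts. For $k$-step rollouts branched from real histories, it is $O(k\epsilon_mH+\epsilon_\pi H^2)$. Branching thus shrinks the model term, but it leaves a term that persists for a perfect model. *How small can the loss caused by meta-model error be made, by any method?*

For arbitrary MDPs, the quadratic dependence on $H$ is tight. The reduction to an MDP, however, forgets that meta-RL tasks are usually learnable. An agent that ignores the meta-model and learns from scratch pays an **adaptation cost** $R$, often of order $\sqrt H$. Choosing between that agent and ordinary planning gives loss $O(\min\{R,\epsilon H^2\})$. We show that one can do polynomially better, and that the best rate depends on whether the environment can be reset.

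Sections 2 and 3 give background, and Section 4 formulates the problem. Section 5 states the guarantees, and Section 6 describes the algorithm. The proofs are in the appendix.

We make three contributions. **1.** For learnable tasks with a short reset, we replace one factor of $H$ by the adaptation cost and obtain loss $O(\epsilon HR)$. This upper bound also allows the task to change exogenously within an episode (Theorem 1). **2.** For static learnable tasks without a reset, we obtain loss $O(R(\epsilon H)^{1/(1+\alpha)}\log H)$ (Theorem 2). **3.** We prove lower bounds for static tasks that match these, the second up to the logarithm (Theorems 3 and 4).

For example, take $R=\sqrt H$ and $\epsilon=H^{-3/2}$. The bound $\min\{R,\epsilon H^2\}$ equals $H^{1/2}$. The minimax loss is $\widetilde\Theta(H^{1/6})$ without a reset and $\Theta(1)$ with one.

## 2 RELATED WORK

**Compounding model error:** The quadratic bound is the simulation lemma (Kearns & Singh, 2002), whose exact worst case was found by Lobel & Parr (2024). Janner et al. (2019) analysed branched rollouts, and Hiraoka et al. (2020) extended that analysis to meta-RL. A horizon factor can often be replaced by the span of the optimal value function (Bartlett & Tewari, 2009; Fruit et al., 2018). This does not help directly here. Different tasks earn different average rewards, so the span over histories is of order $H$ even for bandits.

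**Misspecified priors and sequence models:** Simchowitz et al. (2021) bound the sensitivity of Thompson sampling and related algorithms by the total variation distance between priors. Cai et al. (2024) bound the Bayes regret of Thompson sampling with an autoregressive model by its prediction loss. We assume only predictive accuracy and compare with the Bayes-optimal policy, so our bounds vanish for an exact model.

**Drifting beliefs:** Learned predictors can violate the martingale property of Bayesian beliefs (Falck et al., 2024). Cho & Lee (2026) repair such drift for uncertainty quantification. Armstrong et al. (2020) show that agents exploit learning processes whose expected outcome they can steer, and they remove the incentive with a counterfactual default policy. Our probe plays a similar role.

**Techniques that we borrow:** We use potential-based shaping (Ng et al., 1999), baselines built from exogenous variables (Mao et al., 2019), multilevel estimation (Giles, 2008), the median trick (Nemirovsky & Yudin, 1983), and truncated value iteration (Fruit et al., 2018).

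## 3 PRELIMINARIES

**Environment:** The hidden state $s_t=(\tau_t,s'_t)$ consists of a task and other factors. The action and observation sets are finite. After an initial pair $(s_0,o_0)$ is drawn, a kernel generates $(s_{t+1},o_{t+1})$ from $(s_t,a_t)$. Rewards are observed: $r_t=r(a_t,o_{t+1})\in[0,1]$ for a known function $r$.

A meta-policy maps histories $h_t=(o_0,a_0,\dots,o_t)$ to action distributions. Its return is $V(\pi)=\mathbb E_\pi\sum_t\gamma^tr_t$. We take $H=1/(1-\gamma)\ge2$ to be an integer, so $\gamma^t\ge1/4$ for $t\le H$.

**Meta-model:** We write $P(o|h,a)$ for the true predictive distribution. A meta-model is any kernel $Q(o|h,a)$. It need not come from a prior over tasks.

**Notation:** Expectations refer to the real environment unless marked with $Q$. The symbol $\lesssim$ hides constants that depend only on the exponent $\alpha$ below, and $\Pi_I$ is the projection onto an interval $I$.

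## 4 FORMULATING DEGRADATION IN LEARNABLE TASKS

**Definition 1.** *The degradation of $\pi$ is $D(\pi)=\max_{\pi'}V(\pi')-V(\pi)$.*

**Definition 2.** *The meta-model has error at most $\epsilon$ if, for all $\pi$ and $t$,*
$$\mathbb E_\pi\big[D_{TV}\big(P(\cdot|h_t,a_t),\,Q(\cdot|h_t,a_t)\big)\big]\le\epsilon .$$

This is the on-policy error $\epsilon_{m'}$ of Hiraoka et al., required for every policy. Accuracy under the data-collection policy alone cannot suffice. In both of our lower bounds, the meta-model is exact under any policy that never "asks".

Let $g$ map each task to a number in $[0,1]$, thought of as its optimal average reward. Put $G_n=\sum_{t<n}(r_t-g(\tau_t))$.

**Assumption 1 (learnable tasks).** *There are $C\ge1$, $\alpha\in(0,1)$, a lifetime $N_\tau\in\mathbb N\cup\{\infty\}$ and a learner $\mu$ with the following properties. The learner is a policy that uses only data gathered after it starts. From every hidden state and for every $n\le N_\tau$,*
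$$\mathbb E_\mu|G_n|\le Cn^\alpha,\qquad \mathbb E_\pi[G_n^+]\le Cn^\alpha\quad\text{for all }\pi .$$
*From every state and under every action, the task changes with probability at most $1/N_\tau$.*

Tasks are **static** if $N_\tau=\infty$. We set
$$\bar n=\min\{H,N_\tau\},\qquad R=CH\bar n^{\alpha-1},$$
so that $R=CH^\alpha$ for static tasks. The **fallback** $\bar\mu$ restarts $\mu$ every $\bar n$ steps.

In a static $K$-armed bandit, $G_n$ is a martingale with bounded increments minus the pseudo-regret. The $O(\sqrt{Kn})$-regret learner of Audibert & Bubeck (2009), run with doubling, therefore gives $\alpha=1/2$ and $C=O(\sqrt K)$.

**Assumption 2 (short reset).** *There are a component $x(s)$ of the hidden state that includes the task, and a policy of $\ell\le\bar n^\alpha$ steps that ignores earlier history, such that:*

1. *from each initial hidden state, the law of $x(s_t)$ is the same under all policies;*
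2. *the law of the hidden state after running that policy from $s$ depends only on $x(s)$.*

Static bandits satisfy this with $\ell=0$. Repeated episodes of a fixed length $\ell\le\bar n^\alpha$ in one task also satisfy it, with $x$ consisting of the task and the position within the episode.

Our algorithms know $Q$, $\mu$, the constants above, and the reset policy when there is one. They do not know $g$, the kernel or the task distribution.

## 5 PERFORMANCE GUARANTEES AND THEIR LIMITS

### 5.1 PLANNING WITH FULL META-MODEL ROLLOUTS

A policy that is optimal in $Q$ has $D\le2\epsilon H^2$ (A.1). The usual example shows that our assumptions do not improve this for ordinary planning.

Let $q=\min\{\epsilon,1/H\}$. A single task pays $1/2$ for "wait" and $1/2-qH/8$ for "ask". The meta-model wrongly predicts that asking produces a signal with probability $q$, after which every reward is $1$. In the model, asking until the signal beats waiting forever, because $\gamma qH/2>qH/8$. Waiting once only discounts this advantage. The planner therefore always asks, and it loses $qH^2/8$.

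### 5.2 UPPER BOUNDS

**Theorem 1 (with a reset).** *Under Assumptions 1 and 2, for any meta-model with error at most $\epsilon$, Algorithm 1 returns $\hat\pi$ with*
$$D(\hat\pi)\lesssim\epsilon HR .$$
*The algorithm does not use $\epsilon$. The fallback has $D(\bar\mu)\le4R$, so a method that knows $\epsilon$ attains $D\lesssim R\min\{1,\epsilon H\}$.*

Bayesian meta-models need no special algorithm.

**Corollary 1.** *In the setting of Theorem 1, suppose that $Q$ is the predictive distribution of another environment satisfying Assumptions 1 and 2, with the same constants, learner and reset policy. After an observation of probability zero, $Q$ may continue from any belief. Then every policy that is greedy for the optimal action values of $Q$ has $D\lesssim\epsilon HR$.*

This covers a wrong prior over the correct task family, even if that prior and the true one are mutually singular.

**Theorem 2 (without a reset).** *Under Assumption 1 with static tasks, given $\epsilon$ and any meta-model with error at most $\epsilon$, there is a method that returns $\hat\pi$ with*
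$$D(\hat\pi)\lesssim\min\big\{R,\ R(\epsilon H)^{1/(1+\alpha)}\log H,\ \epsilon H^2\big\}.$$

### 5.3 LOWER BOUNDS

We call a degradation $d$ **unavoidable** in a class of environments if the following holds for every $n\ge1$. The class contains a finite family with a common kernel, and one meta-model has error at most $\epsilon$ in all its members. Every randomized method has expected degradation at least $d$ in some member. This holds even if the method knows the family and the meta-model, and adaptively collects $n$ real trajectories of any length.

The family may depend on $n$. The definition covers branched rollouts of any length and any mixture of real and generated data.

Fix $\alpha\in(0,1)$, $C\ge1$ and $H$ with $R=CH^\alpha\le H$, and fix $\epsilon\in(0,1]$. Below, $c_0>0$ is a universal constant.

**Theorem 3.** *For static tasks satisfying Assumptions 1 and 2, degradation $c_0R\min\{1,\epsilon H\}$ is unavoidable. For static bandits with $2K$ actions and side observations, where $2\le K\le H$, degradation $c_0\sqrt{KH}\min\{1,\epsilon H\}$ is unavoidable.*

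**Theorem 4.** *For static tasks satisfying Assumption 1, the degradation*
$$c_0\min\big\{R,\ R(\epsilon H)^{1/(1+\alpha)},\ \epsilon H^2\big\}$$
*is unavoidable.*

Without a reset, then, the coefficient $H^2$ in the full-rollout guarantee is optimal among all methods as $\epsilon\to0$, even for learnable tasks. With a reset, the optimal coefficient is $HR$.

## 6 META-POLICY OPTIMIZATION WITH PROBE-CORRECTED REWARDS

The planner in Section 5.1 pays for good news about its task. In reality, no action makes the task better in expectation. We therefore charge the planner for the quality of the task it believes it faces. We read this belief from the meta-model with a branched rollout.

**Probe:** Fix an integer $N\le N_\tau$ and let $m=\lfloor\log_2N\rfloor$. The probe first runs the reset policy, if there is one; otherwise we put $\ell=0$. At each level $j=1,\dots,m$, it makes $2(m-j)+1$ consecutive fresh runs of $\mu$, each of $2^j$ steps. Let $Y_j$ be the median of their average rewards. With $d_j=16C\,2^{j(\alpha-1)}$, define
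$$Z_0=0,\qquad Z_j=\Pi_{[Z_{j-1}-d_{j-1},\,Z_{j-1}+d_{j-1}]}(Y_j),\qquad Z=Z_m\in[0,1].$$
The late parts of the rollout, where model error has accumulated, can move the estimate only slightly. The probe is run only in the meta-model.

**Windows:** Without a reset, the policy can influence the small bias of $Z$. To limit this, we charge only for the part of $Z$ outside an interval $I_t$ determined by $h_{t-1}$. Windows have deterministic lengths $|I_t|$, and $I_{t+1}=I_t$ unless $t$ lies in a fixed finite set $\mathcal U$. Put
$$\phi_t(y)=y-\Pi_{I_t}(y),\qquad \psi_t=H\phi_t-\gamma H\phi_{t+1}=\phi_t+\gamma H(\phi_t-\phi_{t+1}).\tag{1}$$
Let $\eta=c_\alpha CN^{\alpha-1}$, with $c_\alpha$ from Lemma 2. Let $\tilde H=H(1+2|\mathcal U|)$ and $B=2R+\tilde H\eta$. We use two settings.

- *With a reset:* $N=\bar n$, $I_t=\{0\}$ and $\mathcal U=\emptyset$. Thus $\psi_t(y)=y$.
- *Without a reset:* $N=\lceil H(\epsilon H)^{-1/(1+\alpha)}\rceil$, $\mathcal U=\{1,2,4,\dots\}\cap[1,H]$, and $I_0=I_1=[0,1]$. For $t\ge2$, let $n$ be the largest element of $\mathcal U$ below $t$. Then $I_t$ has centre $\frac1n\sum_{u<n}r_u$ and radius $\Lambda/n$, where $\Lambda=8N\eta$.

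---

**Algorithm 1** Probe-corrected meta-policy optimization

---

1. Set $b_Q(h_t)=\mathbb E_Q[\psi_t(Z)\mid h_t]$, where the probe is branched from $h_t$.
2. Set $\underline W(h_t)=H\min I_t-B$ and $\overline W(h_t)=H\max I_t+B$.
3. Solve $W(h)=\Pi_{[\underline W(h),\overline W(h)]}\big(\max_a\mathcal B_QW(h,a)\big)$, where
$$\mathcal B_QW(h,a)=\sum_oQ(o|h,a)\big[r(a,o)+\gamma W(h,a,o)\big]-b_Q(h).$$
4. Act greedily for $\mathcal B_QW$, breaking ties arbitrarily. The first time that $\max_a\mathcal B_QW(h_t,a)<\underline W(h_t)$, switch permanently to $\bar\mu$.

---

The map in line 3 is a $\gamma$-contraction on bounded functions, so $W$ exists and is unique.

## 7 CONCLUSION

For static learnable tasks, we determined the minimax degradation caused by meta-model error. The rate is exact up to constants with a short reset, and up to a logarithm without one. Algorithm 1 plans exactly over histories, and we make no claim about its computational cost. We leave open whether the logarithm in Theorem 2 is needed, and whether Theorem 1 is tight when $N_\tau<H$.

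# A APPENDICES

## A.1 BASIC BOUNDS

Draw a real history $h_t$ under any policy. Continue it for $L$ steps with any policy, once in $P$ and once in $Q$. Coupling the two runs maximally at each step until they first differ gives the standard bound
$$\mathbb E\big[D_{TV}(\text{the two continuation laws given }h_t)\big]\le L\epsilon.\tag{2}$$
Hence real and model returns differ by at most $\sum_t\gamma^t(t+1)\epsilon=\epsilon H^2$, and a model-optimal policy has $D\le2\epsilon H^2$.

**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) From every hidden state, $\mathbb E\sum_t\gamma^t(r_t-g(\tau_t))$ is at most $2R$ under every policy, and at least $-2R$ under $\bar\mu$.*

*(b) For static tasks, $\mathbb E_\pi|G_n|\le14R+4D(\pi)$ for all $\pi$ and $n\le H$.*

*Proof.* Let $w_k=(1-\gamma)\gamma^{k-1}$ for $k\ge1$. These weights form a distribution with mean $H$, and
$$\sum_t\gamma^t(r_t-g(\tau_t))=\sum_kw_kG_k .$$
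Splitting time into blocks of length $\bar n$ bounds both $\mathbb E_\pi G_k$ and $-\mathbb E_{\bar\mu}G_k$ by $(1+k/\bar n)C\bar n^\alpha$. Averaging over $k$ gives $(1+H/\bar n)C\bar n^\alpha\le2R$, which proves (a).

For (b), we have $\mathbb E_\pi G_k\le Ck^\alpha$ when $k<n$, and $\mathbb E_\pi G_k\le\mathbb E_\pi G_n+Ck^\alpha$ when $k\ge n$. Also $V(\pi)\ge V(\bar\mu)-D(\pi)$. Part (a) and Jensen's inequality now give
$$-2R-D(\pi)\le V(\pi)-H\,\mathbb Eg(\tau_0)\le\gamma^{n-1}\mathbb E_\pi G_n+R .$$
Thus $-\mathbb E_\pi G_n\le12R+4D(\pi)$. Finally, $|G_n|=2G_n^+-G_n$ and $\mathbb E_\pi G_n^+\le R$. ∎

If tasks are static or Assumption 2 holds, then $\mathbb E\sum_t\gamma^tg(\tau_t)$ does not depend on the policy. Part (a) then gives $D(\bar\mu)\le4R$.

## A.2 ACCURACY AND STABILITY OF THE PROBE

**Lemma 2.** *Suppose that Assumption 1 holds, $N\le N_\tau$ and $\ell\le N^\alpha$. For a constant $c_\alpha$ and $\eta=c_\alpha CN^{\alpha-1}$, the following hold.*

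*(a) A real probe started at any hidden state with task $\tau$ has $\mathbb E|Z-g(\tau)|\le\eta$. For static tasks, also $\mathbb E(Z-g(\tau))^2\le\eta^2$.*

*(b) For every $\pi$, every $t$ and every 1-Lipschitz function $f$ determined by $h_t$,*
$$\mathbb E_\pi\big|\mathbb E_P[f(Z)|h_t]-\mathbb E_Q[f(Z)|h_t]\big|\le\epsilon N\eta .$$

*Proof.* Let $L_j$ be the number of steps up to the end of level $j$. Summing the run lengths gives
$$2^j\le L_j\le\ell+2^j\big(4(m-j)+6\big).$$
Since $0<\alpha<1$, it follows that
$$S:=2\sum_{j=1}^md_{j-1}L_j\lesssim C(\ell+N^\alpha)\lesssim CN^\alpha .$$
Choose $c_\alpha\ge1$ so that $d_m+2S/N\le\eta$.

(a) Write $g=g(\tau)$, $\mathcal F_j=\{|Y_j-g|>d_j\}$ and $u_j=(|Z_j-g|-d_j)^+$. Then $u_0=0$.

Outside $\mathcal F_j$, the estimate either reaches $Y_j$ or moves towards it by $d_{j-1}$. Hence
$$|Z_j-g|\le\max\{d_j,\ |Z_{j-1}-g|-d_{j-1}\},$$
and $u_j\le u_{j-1}$. On $\mathcal F_j$, we have $u_j\le|Z_{j-1}-g|+d_{j-1}\le u_{j-1}+2d_{j-1}$. Therefore
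$$|Z-g|\le d_m+2\sum_{j=1}^md_{j-1}\mathbf 1_{\mathcal F_j}.\tag{3}$$

Call a run at level $j$ bad if the sum of $r_t-g(\tau_t)$ over it exceeds $2^jd_j$ in absolute value. By Markov's inequality, each run is bad with probability at most $1/16$, conditionally on the past.

Put $i=m-j$. The event $\mathcal F_j$ requires either a task change or at least $i+1$ bad runs among $2i+1$. Thus
$$\Pr(\mathcal F_j)\le2^{2i+1}16^{-(i+1)}+L_j/N_\tau=4^{-i}/8+L_j/N_\tau .$$
Since $L_j/N\ge2^{-i-1}$, this is at most $2L_j/N$ in general, and at most $(L_j/N)^2$ for static tasks. Taking the $L^1$ norm of (3) in the first case and the $L^2$ norm in the second proves (a).

(b) Write $f(Z)=f(0)+\sum_j[f(Z_j)-f(Z_{j-1})]$. The $j$-th term depends only on the first $L_j$ steps and lies in $[-d_{j-1},d_{j-1}]$. By (2), it contributes at most $2d_{j-1}L_j\epsilon$. The total is $\epsilon S\le\epsilon N\eta$. ∎

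## A.3 PLANNING WITH CORRECTED REWARDS

Define $b_P$ and $\mathcal B_P$ as in Algorithm 1, with $P$ in place of $Q$. Let $\rho(\pi)=\mathbb E_\pi\sum_t\gamma^tb_P(h_t)$.

**Lemma 3.** *Suppose that the hypotheses of Lemma 2 hold, and that either $I_t\equiv\{0\}$ or tasks are static. Then, for every $\pi$,*
$$V(\pi)-V(\hat\pi)\le\rho(\pi)-\rho(\hat\pi)+2\epsilon\Gamma,$$
*where*
$$\Gamma=H(1+2B)+H\sum_t\gamma^t|I_{t+1}|+\tilde HN\eta .$$

*Proof.* By (1), $\psi_t$ is determined by $h_t$ and is $\lambda_t$-Lipschitz, where $\lambda_t=1+2H\mathbf 1[t\in\mathcal U]$. Moreover, $\sum_{u\ge t}\gamma^{u-t}\lambda_u\le\tilde H$.

**The truncation levels are valid.** At a history that is possible in the real environment, define
$$U^\pi(h_t)=\mathbb E_\pi\Big[\sum_{u\ge t}\gamma^{u-t}\big(r_u-b_P(h_u)\big)\Bigm|h_t\Big].$$
With $g_u=g(\tau_u)$, split each summand as
$$(r_u-g_u)+\big(g_u-\psi_u(g_u)\big)+\big(\psi_u(g_u)-b_P(h_u)\big).$$
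Lemma 1(a) controls the first part. If $I_t\equiv\{0\}$, the second part vanishes. If tasks are static, its discounted sum telescopes to $Hg_t-H\phi_t(g_t)=H\Pi_{I_t}(g_t)$. In both cases the sum lies in $H\cdot I_t$. By Lemma 2(a), the third part contributes at most $\tilde H\eta$ in absolute value. Hence
$$U^\pi(h_t)\le\overline W(h_t)\ \text{ for all }\pi,\qquad U^{\bar\mu}(h_t)\ge\underline W(h_t),\tag{4}$$
where $\bar\mu$ starts afresh at $h_t$.

**The backups are close.** All successors of $h_t$ share the window $I_{t+1}$. So $r+\gamma W$ ranges over an interval of length at most $1+2B+H|I_{t+1}|$ on these successors. Let
$$e_t=|\mathcal B_PW(h_t,a_t)-\mathcal B_QW(h_t,a_t)|.$$
Definition 2 and Lemma 2(b) give, under every policy,
$$\mathbb Ee_t\le\epsilon\big(1+2B+H|I_{t+1}|+\lambda_tN\eta\big).$$
Thus $\mathbb E\sum_t\gamma^te_t\le\epsilon\Gamma$.

**Lower bound for $\hat\pi$.** Let $\zeta\le\infty$ be the time at which $\hat\pi$ switches to the fallback. For $t<\zeta$, truncation can only lower the value, so
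$$W(h_t)\le\mathcal B_QW(h_t,a_t)\le\mathcal B_PW(h_t,a_t)+e_t .$$
If $\zeta$ is finite, then $W(h_\zeta)=\underline W(h_\zeta)\le U^{\bar\mu}(h_\zeta)$ by (4). Since $W$ is bounded, telescoping up to $\zeta$ gives
$$\mathbb EW(h_0)\le V(\hat\pi)-\rho(\hat\pi)+\epsilon\Gamma .$$

**Upper bound for $\pi$.** Along a run of $\pi$, let $\zeta'$ be the first time that $\max_a\mathcal B_QW(h_t,a)>\overline W(h_t)$. For $t<\zeta'$, truncation can only raise the value, so $W(h_t)\ge\mathcal B_PW(h_t,a_t)-e_t$. If $\zeta'$ is finite, then $W(h_{\zeta'})=\overline W(h_{\zeta'})\ge U^\pi(h_{\zeta'})$. Telescoping gives
$$\mathbb EW(h_0)\ge V(\pi)-\rho(\pi)-\epsilon\Gamma .$$
Combining the two bounds on $\mathbb EW(h_0)$ proves the lemma. ∎

## A.4 PROOFS OF THE UPPER BOUNDS

PROOF OF THEOREM 1:

Here $\psi_t(Z)=Z$. By part 2 of Assumption 2, the mean of $Z$ for a real probe started at $s$ is a function of $x(s)$. By part 1, $\mathbb E_\pi b_P(h_t)$ does not depend on $\pi$. So $\rho$ is constant.

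With $N=\bar n$, we have $N\eta\le H\eta\lesssim R$, $B\lesssim R$ and $R\ge1$. Thus $\Gamma\lesssim HR$, and Lemma 3 gives the claim. The fallback bound is in A.1. ∎

PROOF OF COROLLARY 1:

Apply the argument above inside the environment that defines $Q$. There, the expected discounted sum $\rho_Q(h)$ of $b_Q$ from $h$ onwards does not depend on the policy. The optimal corrected value is therefore $V_Q^*-\rho_Q$, where $V^*_Q$ is the model's optimal value function.

By (4), applied in that environment, this function lies in $[-B,B]$. It satisfies the untruncated Bellman equation, so it equals $W$, and the fallback is never used. Moreover, $\mathcal B_QW(h,a)$ is the model's optimal action value minus $\rho_Q(h)$. The two have the same greedy policies, and Theorem 1 applies. ∎

PROOF OF THEOREM 2:

The bounds $4R$ and $2\epsilon H^2$ are attained in A.1, so it suffices to attain the middle term for $\epsilon>0$. Put $\kappa=(\epsilon H)^{1/(1+\alpha)}$, so that $N=\lceil H/\kappa\rceil$. Note that $\tilde H/H$ is of order $\log H$.

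If $N<\tilde H$, then $\kappa\tilde H/H>1$, and the fallback suffices. Assume from now on that $N\ge\tilde H$, and run Algorithm 1.

For $t\ge1$, we have $|I_{t+1}|\le4\Lambda/\min\{t,H\}$. Hence
$$\sum_t\gamma^t|I_{t+1}|\le1+4\Lambda(1+\ln H).$$
Each of $R$, $\tilde H\eta$ and $\Lambda$ is $\lesssim CN^\alpha$. Therefore $\Gamma\lesssim\tilde HCN^\alpha$.

It remains to bound $\rho$. Let $g=g(\tau_0)$, and let $Z^{(t)}$ be the output of a real probe branched at time $t$. On every trajectory, $\sum_t\gamma^t\psi_t(g)=H\phi_0(g)=0$. Thus
$$\rho(\pi)=\mathbb E_\pi\sum_t\gamma^t\big[\psi_t(Z^{(t)})-\psi_t(g)\big].$$
Let $\phi$ be $\phi_t$ or $\phi_{t+1}$, and write $Z=Z^{(t)}$. For the two initial windows, $\phi(Z)=\phi(g)=0$. Any other window is built from the first $n\le\min\{t,H\}$ rewards, and
$$|\phi(Z)-\phi(g)|\le|Z-g|\cdot\frac{n|Z-g|+|G_n|}{\Lambda}.$$
To see this, consider the fraction. If it is below $1$, both $Z$ and $g$ lie in the window and the left side is zero. Otherwise the bound holds because $\phi$ is 1-Lipschitz.

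Conditionally on $(h_t,s_t)$, Lemma 2(a) bounds the expectation of the right side by $\eta(H\eta+|G_n|)/\Lambda$. Using (1), Lemma 1(b) and $\Lambda=8N\eta$, we obtain
$$|\rho(\pi)|\le\frac{\tilde H}{8N}\big(H\eta+14R+4D(\pi)\big).$$
Apply this to $\hat\pi$ and to a Bayes-optimal policy in Lemma 3. Since $\tilde H\le N$ and $H\eta\lesssim R$,
$$\tfrac12D(\hat\pi)\lesssim\frac{R\tilde H}{N}+\epsilon\tilde HCN^\alpha .$$
Because $H/\kappa\le N\le2H/\kappa$ and $\epsilon H=\kappa^{1+\alpha}$, both terms are $\lesssim R\kappa\tilde H/H$. ∎

## A.5 PROOFS OF THE LOWER BOUNDS

Both constructions use two environments, called worlds $z=0,1$. The worlds share a kernel and a constant initial observation, and differ only in the task distribution. We write $V_z$ and $D_z$ for return and degradation in world $z$.

**Lemma 4.** *Suppose that one meta-model has error at most $\epsilon$ in both worlds, and that for some $\lambda\in(0,1)$,*
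$$(1-\lambda)D_0(\pi)+\lambda D_1(\pi)\ge d\quad\text{for all }\pi .$$
*Then degradation $d/2$ is unavoidable among environments with this kernel.*

*Proof.* Let $o_0$ display a context $k$, uniform on $\{1,\dots,2n\}$. Given $k$, run world $z_k$. The family is indexed by $(z_k)$, and the meta-model ignores $k$, so its error remains at most $\epsilon$. The degradation of a policy is the average of its degradations over the contexts.

Draw the $z_k$ independently from $\mathrm{Bernoulli}(\lambda)$. At least half of the contexts are absent from the $n$ real trajectories. Given the observed contexts, each absent $z_k$ is independent of the returned policy. Each absent context therefore has expected degradation at least $d$. ∎

PROOF OF THEOREM 3:

**Base bandit.** Take a bandit with rewards in $[0,1/2]$ and a uniformly random best arm $i^*$. Every other arm has mean exactly $\Delta$ lower. Suppose that the arm $i_t$ played by any policy satisfies
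$$\Pr(i_t\ne i^*)\ge1/4\quad\text{for all }t\le H.\tag{5}$$
Let $v$ be the least possible value of $\Delta\,\mathbb E\sum_t\gamma^t\mathbf 1[i_t\ne i^*]$.

**Worlds.** Put $q=\min\{\epsilon,1/H\}$ and $c=q\Delta H/128$. An action is a pair $(i,u)$ with $u\in\{0,1\}$, where $u=1$ means "ask". Its reward is the base reward plus $c(1-u)$. The task is $(z,i^*)$.

In world 1, each ask independently reveals $i^*$ with probability $q$. In world 0, asking reveals nothing. Until a revelation, the two worlds have the same posterior on $i^*$. The predictive distribution of world 1 thus has error at most $q$ in both.

**Degradation.** In each world, the return is a constant minus the cost
$$J_z(\pi)=\mathbb E_z\sum_t\gamma^t\big(\Delta\mathbf 1[i_t\ne i^*]+cu_t\big).$$
Let $y=\mathbb E_0\sum_t\gamma^tu_t$. The optimal cost in world 0 is $v$, and $J_0(\pi)\ge v+cy$. So $D_0(\pi)\ge cy$.

Couple the worlds until the first revelation. It occurs at step $t$ with probability at most $q\,\mathbb E_0u_t$, and then saves at most $\gamma^tH(\Delta+c)$. Since $qH\le1$,
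$$J_1(\pi)\ge v+cy-qyH(\Delta+c)\ge v-128cy .$$
Now consider following an optimal base policy and asking until $i^*$ is revealed, then playing $i^*$. By (5), and since $1-(1-q)^t\ge qt/2$ for $t\le H$, its cost in world 1 is at most
$$v+cH-\sum_{t\le H}\gamma^t\,\frac{qt}{2}\cdot\frac\Delta4\le v+cH-\frac{q\Delta H^2}{64}=v-cH .$$
Thus $D_1(\pi)\ge cH-128cy$. Lemma 4 applies with $\lambda=1/129$ and $d=cH/129$, which is a constant times $\Delta H\min\{1,\epsilon H\}$.

**First claim.** Use $2H$ arms. The best arm deterministically pays $\Delta=R/(2H)$, and the others pay $0$. Then $\Pr(i_t=i^*)\le(t+1)/(2H)\le3/4$, which gives (5).

With $g=\Delta+c$, every policy has $G_n\le0$. The learner that never asks, scans the arms and keeps the best one has
$$|G_n|\le\Delta\min\{n,2H\}\le Cn^\alpha .$$
So Assumption 1 holds, and Assumption 2 holds with $\ell=0$.

**Second claim.** Use the standard instance of Auer et al. (2002). There are $K$ arms, with rewards $\frac12\mathrm{Bernoulli}(\frac12+\delta\mathbf 1[i=i^*])$, where $\delta=\frac18\sqrt{K/H}$.

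Compare with the bandit whose arms are all fair. Each pull of $i^*$ contributes at most $4\delta^2$ to the Kullback–Leibler divergence. Pinsker's and Jensen's inequalities give
$$\Pr(i_t=i^*)\le1/K+\sqrt{2\delta^2H/K}<3/4 .$$
So (5) holds, with $\Delta H=\sqrt{KH}/16$. ∎

PROOF OF THEOREM 4:

The tasks form a ladder of closely spaced reward levels. In one world, asking secretly moves the displayed level up by one step for a long time. This changes the distribution of displayed levels only at the ends of the ladder, where rare signals absorb the difference.

**Parameters.** Let
$$q=\tfrac14\min\{\epsilon,1/H\},\qquad M=\Big\lfloor\min\big\{(4qH)^{-1/(1+\alpha)},\ (H/R)^{1/\alpha}\big\}\Big\rfloor\ge1,$$
$$\beta=2^{-18}R/H,\qquad \sigma=\beta M^\alpha\le2^{-18},\qquad T=2^{17}MH,\qquad c=q\sigma H/64,$$
$$\omega=\frac1{2M^\alpha(M+1)},\qquad p=q/\omega\le4qM^{1+\alpha}\le1/H .$$

**Tasks.** In world $z$, each *ladder task* $(z,i)$, with level $i\in\{0,\dots,M\}$, has probability $\omega$. Their total mass is $w=1/(2M^\alpha)\le1/2$. The remaining mass is on an *inert task* of level $0$. The *edge task* is $(0,0)$ in world 0 and $(1,M)$ in world 1.

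A ladder task can temporarily be *marked*, as described below. The *displayed level* is $i+z$ while the task is marked, and $i$ otherwise.

**Actions and rewards.** The actions are wait, ask and open. A step $t$ is *early* if $t<H$ and open has not been played before it.

| Action | Reward |
|---|---|
| wait | $c+\beta\,\mathbf 1[\text{early}]$ |
| ask | $\beta\,\mathbf 1[\text{early}]$ |
| open | $c+(\sigma/M)\cdot(\text{displayed level})$ |

**Dynamics.** At each early ask, a ladder task that has never been triggered is triggered with probability $p$.

- A triggered edge task emits a signal at once and is never marked.
- Any other triggered task silently becomes marked from the next step. At each marked step, with probability $1/T$, it emits a signal and then loses the mark permanently.

A signal displays $z$. The observation consists of the reward and the signal, if there is one. The hidden factors $s'$ record the time capped at $H$, whether open has been played, and the trigger status.

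**Assumption 1 holds.** Put $g=c+\sigma i/M$. Every action satisfies
$$r_t-g\le\beta\mathbf 1[\text{early}]+(\sigma/M)\mathbf 1[\text{marked}].$$
The learner that always opens also has $r_t-g\ge0$. From any hidden state, there are at most $H$ early steps, and at most $T$ marked steps in expectation. Both expectations in Assumption 1 are therefore at most
$$\beta\min\{n,H\}+\frac\sigma M\min\{n,T\}\le\Big(\beta H^{1-\alpha}+\frac{\sigma T^{1-\alpha}}M\Big)n^\alpha\le\big(2^{-18}+\tfrac12\big)Cn^\alpha .$$

**One meta-model fits both worlds.** Fix a finite action sequence. Let $A$ be the probability that a ladder task is not triggered. Let $A'$ be the probability that a non-edge ladder task is triggered but emits no signal. Neither number depends on $z$ or $i$.

On a signal-free trajectory, the displayed level is constant from the first open onwards. The ladder tasks give the following mass to signal-free trajectories with final displayed level $j$.

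| | $j=0$ | $1\le j\le M$ |
|---|---|---|
| world 0 | $\omega A$ | $\omega A+\omega A'$, both from level $j$ |
| world 1 | $\omega A$ | $\omega A$ from level $j$, plus $\omega A'$ from level $j-1$ |

Hence every signal-free history has the same probability in both worlds.

Let $Q$ predict as world 1 until a signal occurs, and as the displayed world afterwards. It is exact in world 1. In world 0, its expected error at step $t$ is at most the probability of a signal at that step. This is at most
$$\omega p+M\omega\cdot pH/T\le2q\le\epsilon .$$

**Upper bounds on returns.** Consider the reference policy that waits for $H$ steps and opens thereafter. Its rewards are $r^0_t=c+\beta$ for $t<H$ and $r_t^0=g$ for $t\ge H$. It has the same return $v$ in both worlds.

Let $\pi$ be deterministic. Until it opens or sees a signal, it follows a fixed action sequence. Let $\theta$ be the first time it opens in that sequence, capped at $H$. Let $k$ be the number of asks before $\theta$ in that sequence. Each ladder task is triggered with probability at most $pk$.

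On the inert task, $r_t-r_t^0$ is never positive. It equals $-c$ at each of the $k$ asks, and it is at most $-\beta$ for $\theta\le t<H$. On a ladder task,
$$r_t-r^0_t\le\frac{\sigma z}M\mathbf 1[\text{marked}]+\frac{\sigma i}M\mathbf 1[t<H,\ a_t=\text{open}].$$
Opening before $\theta$ requires an earlier signal. The contributions to $V_z(\pi)-v$ are thus bounded as follows.

1. Asks on the inert task contribute at most $-ck/8$, since $1-w\ge1/2$ and $\gamma^t\ge1/4$.
2. At each step $\theta\le t<H$, the gain from opening on the ladder and the loss on the inert task sum to at most $w\sigma-(1-w)\beta\le0$.
3. Marks contribute at most $z\cdot M\omega pk\cdot(\sigma/M)H=64zck$.
4. Opening after an edge signal contributes at most $z\cdot\omega pk\cdot\sigma H=64zck$. The factor $z$ appears because the edge task of world 0 has level $0$.
5. A mark expires before time $H$ with probability at most $M\omega pH\cdot H/T$. Opening after such a signal contributes at most $2^{-17}q\sigma H^2=2^{-11}cH$.

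Therefore
$$V_0(\pi)\le v-ck/8+2^{-11}cH,\qquad V_1(\pi)\le v+128ck+2^{-11}cH .$$

**Optimal returns.** The optimal return in world 0 is at least $v$. In world 1, consider asking for $H$ steps and opening thereafter. This costs at most $cH$ relative to the reference policy.

Each of the $M$ non-edge ladder tasks is triggered with probability at least $pH/2$. Its mark then lasts until time $2H$ with probability at least $1-2H/T\ge1/2$. Since $\sum_{t=H}^{2H-1}\gamma^t\ge H/8$, the marks gain at least
$$M\omega\cdot\frac{pH}4\cdot\frac\sigma M\cdot\frac H8=2cH .$$
So the optimal return in world 1 is at least $v+cH$.

**Conclusion.** Combining these bounds cancels $k$:
$$\frac{1024}{1025}D_0(\pi)+\frac1{1025}D_1(\pi)\ge\frac{cH}{1025}-2^{-11}cH\ge2^{-12}cH .$$
A randomized policy is a mixture of deterministic ones, so the inequality holds for every policy. Up to universal constants,
$$cH\asymp qHR\,M^\alpha\asymp\min\big\{R(qH)^{1/(1+\alpha)},\ qH^2\big\}\asymp\min\big\{R,\ R(\epsilon H)^{1/(1+\alpha)},\ \epsilon H^2\big\},$$
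where the last step uses $R\le H$. Lemma 4 completes the proof. ∎
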